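# The Memory a Data Source Needs for Differentially Private Monitoring of Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ data sources that let an untrusted aggregator monitor the $\theta$-heavy hitters in a sliding window of $W$ steps, up to a factor of two in the threshold. Without privacy, a source needs no memory, since it can forward its stream. We show that under event-level $\epsilon$-differential privacy, the sources need $\Omega(S^*/\log^2 (2W))$ bits of secret memory each, where $S^*=1/(\theta^2kW(e^\epsilon-1))$. This holds even with unlimited two-way communication and free access to all past messages. We assume that privacy is statistical, that stored random bits count as memory, that $W\ge1/\epsilon$, that the universe has $\Omega(1/\theta)$ items, and that $\theta kW=\Omega(\max\{1,1/\epsilon\})$. A one-way protocol matches the bound up to polylogarithmic factors, once the window is polylogarithmically longer than these assumptions and our lower bound require. Our main step extends the multi-pass lower bound for the needle problem, up to logarithmic factors, to algorithms with an unbounded, differentially private external memory.

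## 1 Introduction

Suppose that $k$ clinics each record one diagnosis per time step. A health agency wants to know which diagnoses make up a $\theta$ fraction of the records from the last $W$ steps. The clinics do not trust the agency, so their messages must be differentially private. Chan, Li, Shi and Xu [4] introduced this problem. Their protocol estimates all frequencies within $\lambda$, using $O(\frac1\lambda\log^2\frac1\lambda)$ words at each source, provided that $W$ is at least about $1/(\lambda^2\epsilon)$.

A memory of $1/\lambda$ may look unavoidable, because streaming algorithms need that much. However, a data source does not answer queries. The aggregator does, and it can remember everything it receives. Chan *et al.* observe that memory can be traded for bandwidth [4, Section 3.3], and without privacy the trade goes all the way to zero memory. We determine how far it goes with privacy.

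### 1.1 Results and Contributions

Throughout, we write
$$\bar\epsilon:=\min\{\epsilon,1\},\qquad S^*:=\frac{1}{\theta^2kW(e^\epsilon-1)}.$$
The aggregator must report every item of frequency at least $\theta$ and no item of frequency below $\theta/2$. Counts with relative error $\lambda=\theta/4$ suffice for this task, so our lower bound also applies to approximate counting.

**Privacy Requires Memory.** Suppose that $\theta\le1/8$, $\bar\epsilon W\ge1$, $\theta k\bar\epsilon W\ge20$, and the universe has at least $20/\theta$ items. Then any $\epsilon$-differentially private protocol with $S$ bits per source, and no secretly dealt keys, satisfies
$$\min\{S,\bar\epsilon W\}=\Omega\big(S^*/\log^2(2W)\big)$$
(Theorem 2). Bandwidth, interaction and running time are unrestricted.

The bound extends to $(\epsilon,\gamma)$-differential privacy for $\gamma$ up to a small constant times $e^{-\epsilon}/(\theta kW)$. If $\theta\bar\epsilon W\ge1$, the bound on $S$ also survives a trusted setup that places correlated keys in the sources' memories.

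**A Matching Protocol.** Suppose that $\bar\epsilon W\ge1$, and that $\bar\epsilon W$ exceeds both $S^*$ and $1/(\theta k)$ by polylogarithmic factors. Then a one-way $\epsilon$-differentially private protocol uses $\tilde O(1+S^*)$ bits per source (Theorem 3). This holds for small and large $\epsilon$ alike. The protocol is designed only to save memory, and its bandwidth is high.

For example, take one source and $\epsilon\le1$, and ignore logarithmic factors. At the shortest feasible window, $W\approx1/(\theta\epsilon)$, the $1/\theta$ counters of the Misra–Gries algorithm [16] are necessary, however much the source transmits. The required memory then falls in inverse proportion to $W$. At the windows $W\gtrsim1/(\theta^2\epsilon)$ treated in [4], polylogarithmic memory suffices to report the heavy hitters.

**A Private Transcript Is a Poor Substitute for Memory.** In the *needle problem*, one must tell $N$ independent uniform items from a stream in which each item is replaced, with probability $p$, by one unknown item. An $r$-pass algorithm with $S$ bits needs $rS=\Omega(1/(p^2N))$ when the universe is large [3].

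We give the algorithm an unbounded append-only storage that it may read freely, and ask only that the contents be $\epsilon$-differentially private. The final decision may use all of this storage. We prove that $rS=\Omega(e^{-\epsilon}/(p^2N\log^2(2N)))$ is still necessary (Theorem 1).

Neither restriction is an obstacle alone. A noisy histogram is private and reveals the needle, while a forwarded stream takes no memory and reveals it too. The usual device of disclosing memory states at short intervals also fails, because these states can contain a raw sample of the stream. Our proof discloses states at every scale of a binary interval tree and then forgets them again. It uses privacy to bound the damage at each scale.

### 1.2 Related Work

**Private Heavy Hitters.** Lebeda and Tětek [14] removed the dependence of the noise in [4] on the number of counters. Huang, Qiu, Yi and Cormode [9] improved the distributed sliding-window protocol. For $\epsilon\le1$, they obtain error $\tilde O(W\sqrt k/(s\epsilon)+\sqrt k/\epsilon)$ with space $\tilde O(s)$. Their space optimality argument uses the non-private streaming bound for $k=1$, which constrains the source and the aggregator together. Memoryless sources correspond to the local model, where the optimal heavy-hitter error is known [1].

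**Memory in Distributed Monitoring.** Huang, Yi and Zhang [10] prove a trade-off between space and communication for non-private frequency tracking. They point out that no space bound is possible there without a limit on communication. We know of no earlier bound on the memory of a private source that holds without such a limit.

**Space Lower Bounds from Privacy.** Dinur, Stemmer, Woodruff and Zhou [6] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [8] give unconditional separations for user-level privacy, by showing that over-active users must be remembered. In both works the bounded-memory algorithm produces the answers itself. Our bound concerns event-level privacy and an unbounded recipient.

**The Needle Problem.** The closest results are those of Lovett and Zhang [15], who proved the non-private bound up to a logarithmic factor, and Braverman, Garg, Li, Wang, Woodruff and Zhang [3], who removed that factor. Theorem 1 holds in a stronger model and loses two logarithmic factors against [3].

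We borrow from [15] the idea of isolating each planted occurrence in its own interval. We combine the intervals with Jayram's Hellinger inequality [11], in the manner of [2]. The new ingredients are Lemmas 1 and 2.

## 2 Preliminaries

### 2.1 Notations and Conventions

The universe $\mathcal U$ has $n$ items. We write $[m]:=\{1,\dots,m\}$ and $z_+:=\max\{z,0\}$. The function $\log$ has base 2, while entropy and mutual information are measured in nats. A *dyadic interval* is a set of integers of the form $((j-1)2^l,\,j2^l]$.

For distributions $P,Q$ on a countable set, $\mathrm{TV}(P,Q)$ is their total variation distance, and
$$h^2(P,Q):=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2.$$
By Cauchy–Schwarz, $\mathrm{TV}^2\le h^2$.

**Fact 1.** *For every event $E$, we have $P(E)\le \mathrm{KL}(P\|Q)+2Q(E)$.*

This follows from the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$, with $f$ the indicator of $E$.

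**Fact 2 (Jayram [11]).** *Let $(P_A)_{A\subseteq J}$ be distributions indexed by the subsets of a finite set $J$. Suppose that $P_AP_B=P_\emptyset P_{A\cup B}$ pointwise for all disjoint $A,B$. Then*
$$h^2(P_\emptyset,P_J)\le4\sum_{j\in J}h^2(P_\emptyset,P_{\{j\}}).$$

Appendix A recalls the short proof.

### 2.2 Problem Setup

There are $k$ data sources, also called *nodes*. Each receives one item of $\mathcal U$ per time step.

**Communication Protocol.** All messages go on a public board, which everyone may read at any time. The board starts with a public random string, which includes the aggregator's randomness. In each time step, the parties post any finite number of messages, in an order determined by the board. The *transcript* $\Pi$ is the entire content of the board. We assume that up to any finite time it takes countably many values.

**Memory.** During a step, a node may use the clock, fresh private coins and unlimited scratch space. A protocol has *memory* $S\ge1$ if each node carries only an $S$-bit private state from one step to the next. In particular, a private coin that is needed later must be kept in this state.

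**Setup.** Let $K_i$ be the initial state of node $i$. Normally it is a constant, and we put $S_0:=0$. In a protocol *with setup*, the keys $K_1,\dots,K_k$ and the public string have an arbitrary joint distribution, independent of the streams. In this case we put $S_0:=S$.

**Passes.** For the needle problem we also allow $r$ passes over streams of length $N$. The protocol then runs for $rN$ steps, and at step $(j-1)N+t$ each node is shown its $t$-th item.

### 2.3 Defining Privacy

Two inputs are *adjacent* if they differ in one item of one stream.

**Definition 1 (Differential Privacy).** *A protocol is $(\epsilon,\gamma)$-differentially private if, for all adjacent inputs $\sigma,\sigma'$ and all sets $\mathcal O$ of transcripts,*
$$\Pr[\Pi(\sigma)\in\mathcal O]\le e^\epsilon\Pr[\Pi(\sigma')\in\mathcal O]+\gamma.$$
*When $\gamma=0$, it is $\epsilon$-differentially private.*

The same inequality then holds for the expectation of any $[0,1]$-valued function of the transcript. Independent one-way nodes that are each private in the sense of [4] satisfy this definition.

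### 2.4 Defining Utility

Let $\mathcal W_t$ be the multiset of the $kW$ items that arrive in steps $t-W+1,\dots,t$. An item is a *$\theta$-heavy hitter* at time $t$ if it occurs at least $\theta kW$ times in $\mathcal W_t$.

**Definition 2 (Heavy-Hitter Monitor).** *A one-pass protocol is a $(\theta,\delta)$-monitor if the following holds for every input and every $t\ge W$. With probability at least $1-\delta$, the aggregator outputs at time $t$ a set that contains all $\theta$-heavy hitters and only $\frac\theta2$-heavy hitters.*

This is the notion of approximate heavy hitters in [4, Definition 1], with $\lambda=\theta/2$.

## 3 Proving the Memory Lower Bound

### 3.1 Roadmap

Give each node a stream of $N$ items. In the *null experiment*, all items $X_{i,t}$ are independent and uniform on $\mathcal U$. In the *experiment planted with $x$*, each of them is then independently overwritten by $x$ with probability $p$. Let $P_0$ and $P_x$ be the resulting laws of the transcript.

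**Theorem 1 (Needle Problem with a Private Transcript).** *Let $N$ be a power of two and $0<p<1$. Every $(\epsilon,\gamma)$-differentially private $r$-pass protocol with memory $S$ satisfies*
$$\frac1n\sum_{x\in\mathcal U}\mathrm{TV}(P_0,P_x)^2\le32e^\epsilon p^2kN\min\{rS,N\}\log^2(2N)+72e^\epsilon\gamma pkN+4pkS_0.$$

Other lengths can be padded with items that the nodes ignore. The proof has three steps.

1. **A short leak exposes few items** (Section 3.2). Given a private transcript and a few more bits, the posterior of a random item has little mass far above its prior.
2. **The posterior flattens on long intervals** (Section 3.3). A convex potential roughly halves at each level of a binary interval tree.
3. **Planted occurrences contribute additively** (Section 3.4). Each occurrence is isolated in a dyadic interval, and Fact 2 applies.

Section 3.5 derives the bound for sliding windows.

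**Product Structure.** For $0\le t\le N$, let $M_{i,t}$ be the $r$-tuple whose $j$-th entry is the state of node $i$ after it has read $t$ items in pass $j$. Its entropy is at most $R:=rS$. The first entry of $M_{i,0}$ is $K_i$.

Private coins are independent across nodes and steps. Hence, on input $\sigma$, the probability of transcript $\pi$ and state tuples $m$, with keys $\kappa$, has the form
$$\alpha(\pi,\kappa)\prod_{i\in[k]}\Big(\beta(m_{i,0},m_{i,N})\prod_{t\in[N]}c_{i,t}(\pi,m_{i,t-1},m_{i,t},\sigma_{i,t})\Big).\tag{1}$$
Here $\alpha$ is the probability of the public string and the keys, and $\beta$ is the indicator that each pass starts in the state where the previous one ended. The factor $c_{i,t}$ is a product over the passes. Each of its terms is the probability that node $i$, given its entering state, its item and the others' messages in $\pi$, posts its own messages in $\pi$ and leaves in the given state.

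For an interval $I=(u,v]$ of positions of node $i$, write $\partial I:=(M_{i,u},M_{i,v})$. Separating the factors of (1) gives the following.

**Fact 3.** *In the null experiment:*

*(a) Given $(\Pi,\partial I)$, the items in $I$ are independent of the collection of all other items and all state tuples except $M_{i,t}$ for $u<t<v$.*

*(b) Given $(\Pi,K_i)$, the items of node $i$ are independent of the items and states of the other nodes.*

### 3.2 Bounding the Effect of a Short Leak

In Sections 3.2 and 3.3, we work in the null experiment, fix a node, and drop its index. Let $U$ be a uniform item, independent of everything else, and let $T:=2e^\epsilon$.

For a nonempty set $I$ of positions and a random variable $M$, define
$$G_{I,M}(x):=\frac n{|I|}\sum_{t\in I}\Pr[X_t=x\mid\Pi,M].$$
This is the posterior of the item at a random position of $I$, written as a density against the uniform distribution. In particular, $\mathbb E\,G_{I,M}(U)=1$.

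**Lemma 1 (Mass above the Privacy Threshold).**
$$\mathbb E\,\big(G_{I,M}(U)-T\big)_+\le\frac{H(M)}{|I|}+2\gamma.$$

*Proof.* Let $A(\Pi,M):=\{x:G_{I,M}(x)>T\}$ and $\rho:=\mathbb E|A(\Pi,M)|/n$. Then
$$\mathbb E\,\big(G_{I,M}(U)-T\big)_+=\frac1{|I|}\sum_{t\in I}\Pr[X_t\in A(\Pi,M)]-T\rho.\tag{2}$$

Fix $t\in I$ and let $V_t:=(\Pi,(X_s)_{s\in I,\,s<t})$. Draw $M'$ from the conditional law of $M$ given $V_t$, using fresh randomness. Since $(V_t,M')$ has the same law as $(V_t,M)$, we have $\mathbb E|A(\Pi,M')|/n=\rho$.

Now fix an item $x$ and all input items except $X_t$. The conditional probability of $x\in A(\Pi,M')$ given $V_t$ is then a $[0,1]$-valued function of $\Pi$ alone. By privacy, its expectation when $X_t=x$ is at most $e^\epsilon$ times its expectation when $X_t=x'$, plus $\gamma$. Averaging over independent uniform $x,x'$ and over the other items gives
$$\Pr[X_t\in A(\Pi,M')]\le e^\epsilon\rho+\gamma.$$

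The divergence of the law of $(V_t,X_t,M)$ from that of $(V_t,X_t,M')$ is the mutual information $\mathrm I(X_t;M\mid V_t)$. By Fact 1,
$$\Pr[X_t\in A(\Pi,M)]\le \mathrm I(X_t;M\mid V_t)+T\rho+2\gamma.$$
By the chain rule, the information terms sum to $\mathrm I((X_t)_{t\in I};M\mid\Pi)\le H(M)$. Substituting into (2) completes the proof. □

### 3.3 Flattening the Posterior along a Binary Interval Tree

The second moment of a posterior can be huge, because a memory state may name an item exactly. We therefore use a potential that is quadratic up to $T$ and linear beyond it. For $z\ge0$, let
$$\phi(z):=(\min\{z,T\}-1)^2+2(T-1)(z-T)_+.$$
This function is convex and $2(T-1)$-Lipschitz, and $\phi(1)=0$.

For an interval $I$, put $G_I:=G_{I,\partial I}$ and $\Phi_I:=\mathbb E\,\phi(G_I(U))$.

**Lemma 2 (Flattening).** *For every dyadic interval $I\subseteq[N]$ of length $m$,*
$$\Phi_I\le4T\Big(\frac{\min\{R,N\}\log(2m)}{m}+\gamma\Big).$$

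*Proof.* Since $\mathbb E|G_I(U)-1|\le2$, the Lipschitz property gives $\Phi_I\le4T$. This settles the case $R\ge N$ and the case $m=1$. Assume $R<N$. We prove the bound for length $2m$ from the bound for length $m$.

Let $I$ have halves $I_1,I_2$ of length $m$. Let $\mathcal G$ consist of $\Pi$ and the three state tuples in $\partial I_1$ and $\partial I_2$. For $j=1,2$, write
$$G_j:=G_{I_j}(U),\qquad B_j:=\min\{G_j,T\},\qquad D_j:=G_j-B_j,\qquad w_j:=\mathbb ED_j.$$
Lemma 1 gives $w_j\le2R/m+2\gamma$.

*The two halves are uncorrelated.* By Fact 3(a), the posterior of the items in $I_j$ is the same given $\mathcal G$ as given $(\Pi,\partial I_j)$. Moreover, the two halves are independent given $\mathcal G$. Hence
$$G_{I_1}(x)\,G_{I_2}(x)=\frac{n^2}{m^2}\sum_{s\in I_1}\sum_{t\in I_2}\Pr[X_s=X_t=x\mid\mathcal G].$$
Taking expectations gives $\mathbb E[G_1G_2]=1$. Since $0\le B_j\le G_j$ and $\mathbb EB_j=1-w_j$,
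$$\mathbb E[(B_1-1)(B_2-1)]\le1-(1-w_1)-(1-w_2)+1=w_1+w_2.\tag{3}$$

*Forgetting the middle state.* By the tower property, $G_I(U)$ is the conditional expectation of $(G_1+G_2)/2$ given $(\Pi,\partial I,U)$. Jensen's inequality gives $\Phi_I\le\mathbb E\,\phi((G_1+G_2)/2)$.

*Combining the halves.* We have $(B_1+B_2)/2\le T$, so the Lipschitz property gives
$$\begin{aligned}\phi\Big(\frac{G_1+G_2}2\Big)&\le\Big(\frac{B_1+B_2}2-1\Big)^2+(T-1)(D_1+D_2)\\&=\frac{\phi(G_1)+\phi(G_2)}4+\frac{(B_1-1)(B_2-1)}2+\frac{T-1}2(D_1+D_2).\end{aligned}$$
Take expectations, and apply (3) and the induction hypothesis:
$$\begin{aligned}\Phi_I&\le\frac{\Phi_{I_1}+\Phi_{I_2}}4+\frac T2(w_1+w_2)\\&\le2T\Big(\frac{R\log(2m)}m+\gamma\Big)+T\Big(\frac{2R}m+2\gamma\Big)=4T\Big(\frac{R\log(4m)}{2m}+\gamma\Big).\qquad□\end{aligned}$$

The potential controls Hellinger distance as follows.

**Lemma 3.** *For $z\ge0$ and $0\le q\le1$,*
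$$(\sqrt z-1)^2\le\phi(z)\qquad\text{and}\qquad\big(\sqrt{1+q(z-1)}-1\big)^2\le q^2\phi(z)+q(z-T)_+.$$

*Proof.* The function $y\mapsto(\sqrt y-1)^2$ is at most $(y-1)^2$, and its slope is at most 1. Hence
$$\big(\sqrt{1+q(z-1)}-1\big)^2\le q^2(\min\{z,T\}-1)^2+q(z-T)_+.$$
This implies the second inequality. With $q=1$ it implies the first, because $2(T-1)\ge1$. □

### 3.4 From One Planted Occurrence to Many

We now prove Theorem 1.

**Isolating the Occurrences.** Let $Z_i\subseteq[N]$ be the set of overwritten positions at node $i$. Call the node *light* if $|Z_i|\le1$, and in that case put $\mathcal F_i:=\emptyset$. Otherwise, let $\mathcal F_i$ be the family of maximal dyadic subintervals of $[N]$ that contain exactly one point of $Z_i$. These are disjoint proper subintervals, one for each point. The law of $\mathcal F:=(\mathcal F_i)_{i\in[k]}$ does not depend on $x$.

Given $\mathcal F$, the sets $Z_i$ are independent, with the following laws.

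- At a light node, $Z_i$ is a uniformly random singleton with probability $q:=Np/(1-p+Np)$, and is empty otherwise. Note that $q\le\min\{1,Np\}$.
- At any other node, $Z_i$ consists of one independent uniform point from each interval of $\mathcal F_i$.

To verify the second claim, observe that the parent of each interval of $\mathcal F_i$ contains another interval of $\mathcal F_i$. Moving points within their intervals therefore leaves $\mathcal F_i$ unchanged. All sets obtained in this way have the same size, so they are equally likely.

**Adding the Contributions.** Fix $\mathcal F$. Let $J$ be the set of *players*, consisting of the intervals of $\mathcal F$ and the light nodes. Let $Y$ consist of $\Pi$, all the keys, and $\partial I$ for every interval $I$ of $\mathcal F$.

For $A\subseteq J$, let $P_{x,A}$ be the law of $Y$ when the players in $A$ have $x$ planted as above and all other items are uniform. The law $P_\emptyset:=P_{x,\emptyset}$ is that of the null experiment.

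Average (1) over the inputs and sum over the states absent from $Y$. The inputs and hidden states of a player occur only in that player's own factors. Therefore
$$P_{x,A}(y)=f(y)\prod_{j\in J}f_j\big(y,x,\mathbf 1[j\in A]\big)$$
for some nonnegative functions $f$ and $f_j$. So Fact 2 applies for each $x$.

Consider a single interval $I$. Planting $x$ at one position is the same as conditioning the null experiment on that position holding $x$. By Bayes' rule and Fact 3(a), $P_{x,\{I\}}$ has density $G_I(x)$ with respect to $P_\emptyset$. Lemma 3 gives
$$\frac1n\sum_xh^2(P_\emptyset,P_{x,\{I\}})\le\Phi_I.\tag{4}$$

Next, consider a light node $i$. By Fact 3(b), the density of $P_{x,\{i\}}$ is $1+q(G^\circ(x)-1)$, where $G^\circ:=G_{[N],K_i}$. The key $K_i$ is part of $\partial[N]$, so Jensen's inequality gives $\mathbb E\,\phi(G^\circ(U))\le\Phi_{[N]}$. Also $H(K_i)\le S_0$. By Lemmas 1 and 3,
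$$\frac1n\sum_xh^2(P_\emptyset,P_{x,\{i\}})\le q^2\Phi_{[N]}+q\Big(\frac{S_0}N+2\gamma\Big).\tag{5}$$

**Averaging over $\mathcal F$.** Put $R':=\min\{R,N\}$ and $L:=\log(2N)$. A dyadic interval of length $m<N$ belongs to $\mathcal F_i$ only if both it and its sibling meet $Z_i$. This has probability at most $(pm)^2$. Hence
$$\mathbb E\sum_{I\in\mathcal F_i}\frac1{|I|}\le\sum_{m=1,2,4,\dots,N/2}\frac Nm\cdot\frac{(pm)^2}m=p^2N(L-1),\qquad\mathbb E|\mathcal F_i|\le pN.$$
By Lemma 2, the terms (4) of one node have expected sum at most
$$4T\big(R'p^2NL(L-1)+\gamma pN\big).$$
Since $q^2\le\min\{N^2p^2,Np\}$, the term (5) is at most
$$4T\big(R'p^2NL+\gamma pN\big)+pS_0+2\gamma pN.$$
With $T=2e^\epsilon$, the expected total for one node is at most
$$8e^\epsilon R'p^2NL^2+18e^\epsilon\gamma pN+pS_0.\tag{6}$$

Finally, $\Pi$ is a function of $Y$, and total variation is convex. Thus
$$\mathrm{TV}(P_0,P_x)^2\le\mathbb E_{\mathcal F}\,\mathrm{TV}(P_\emptyset,P_{x,J})^2\le\mathbb E_{\mathcal F}\,h^2(P_\emptyset,P_{x,J}).$$
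By Fact 2, the average of the right side over $x$ is at most $4k$ times (6). This proves Theorem 1. □

### 3.5 From Needles to Sliding Windows

For small $\epsilon$, we gain a further factor of $1/\epsilon$ by letting items arrive in bursts.

**Theorem 2 (Memory Lower Bound).** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$\theta\le\tfrac18,\qquad n\ge\frac{20}\theta,\qquad\bar\epsilon W\ge1,\qquad\theta k\bar\epsilon W\ge20,\qquad\gamma\le\frac{c\,e^{-\epsilon}}{\theta kW}.$$
*Then every $(\epsilon,\gamma)$-differentially private $(\theta,\frac13)$-monitor with memory $S$ and no setup satisfies*
$$\min\{S,\bar\epsilon W\}\ge\frac{c\,S^*}{\log^2(2W)}.$$
*If in addition $\theta\bar\epsilon W\ge1$, then $S\ge cS^*/\log^2(2W)$ also holds for monitors with setup.*

*Proof.* Let $g:=\lfloor1/\bar\epsilon\rfloor$, let $N$ be the largest power of two not exceeding $W/g$, and let $p:=4\theta$. Then $W/(2g)<N\le2\bar\epsilon W$.

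Given streams of length $N$, repeat each item $g$ times, pad to length $W$ with a fixed item, and run the monitor. Regard each run of $g$ steps as one step, and include the padding in the last one. The result is a one-pass protocol with memory $S$. By group privacy, it is $(\epsilon',3g\gamma)$-differentially private, where $\epsilon':=\max\{1,\epsilon\}$.

A correct output has at most $2/\theta\le n/10$ items. Replace any larger output by the empty set. In the null experiment, a uniformly random $x$ is then reported with probability at most $1/10$.

In the experiment planted with $x$, the number of overwritten positions is binomial with mean $4\theta kN\ge2\theta k\bar\epsilon W\ge40$. By Chebyshev's inequality, it is at least half its mean with probability at least $9/10$. In that case $x$ occurs at least $2\theta kNg\ge\theta kW$ times in $\mathcal W_W$. So $x$ is reported with probability at least $\frac9{10}\cdot\frac23=\frac35$.

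The average of $\mathrm{TV}(P_0,P_x)$ is therefore at least $1/2$, and the average of its square is at least $1/4$. Apply Theorem 1, using $e^{\epsilon'}\bar\epsilon\le e(e^\epsilon-1)$ and $e^{\epsilon'}\le e^{1+\epsilon}$. For an absolute constant $c_1$,
$$1\le c_1\Big(\frac{\min\{S,\bar\epsilon W\}\log^2(2W)}{S^*}+e^\epsilon\gamma\theta kW+\theta kS_0\Big).$$
For $c$ small enough, the middle term contributes at most $1/2$. Without setup, the last term vanishes. With setup and $\theta\bar\epsilon W\ge1$, it is at most $\theta^2k\bar\epsilon WS\le S/S^*$. Both claims follow. □

## 4 Achieving the Bound

### 4.1 A Protocol with Small Buffers

Our protocol combines three known tools: the binary interval tree [4, 5, 7], privacy amplification by sampling [12], and asymmetric perturbation in the style of optimized unary encoding [17]. A node sends each block as soon as it is complete and then forgets it.

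**Theorem 3 (Matching Protocol).** *Let $0<\delta<1$ and $\Lambda:=\log(2nkW/\delta)$. There is an absolute constant $C$ with the following property. If*
$$\bar\epsilon W\ge\max\{1,\;C\Lambda^4S^*\}\qquad\text{and}\qquad\theta k\bar\epsilon W\ge C\Lambda^2,$$
*then there is a one-way $\epsilon$-differentially private $(\theta,\delta)$-monitor with no setup and memory $O(\Lambda+\Lambda^4S^*)$.*

**Scheme Description.** In this section, set
$$g:=\Big\lceil\frac2{e^\epsilon-1}\Big\rceil\le\frac3{\bar\epsilon},\qquad a:=g(e^\epsilon-1)\ge2,\qquad s:=\lceil C\Lambda^3S^*\rceil.$$
Let $\ell$ be the largest power of two not exceeding $\min\{sg,W\}$, and let $d:=1+\log\ell\le\Lambda$. For $0\le l<d$, the *blocks* of level $l$ are the dyadic time intervals of length $2^l$. Separately, divide time into consecutive *groups* of $g$ steps.

Each node proceeds as follows.

1. In each group, select one time step uniformly at random. With probability $1/2$, discard its item. Otherwise, choose a uniform level, and put the item in the buffer of the block at that level containing the step.
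2. When a block ends, send for every $x\in\mathcal U$ the number of copies of $x$ in its buffer, plus independent noise $\eta$ with $\Pr[\eta=j]=(1-\frac1a)a^{-j}$ for $j\ge0$. Then erase the buffer.

**Algorithm for the Aggregator.** At time $t$, partition the window into the maximal blocks that it contains. For each $x$, add the reports of all nodes on these blocks, subtracting the mean noise $1/(a-1)$ from each report. Output $x$ if the total is at least $3\mu/4$, where $\mu:=\theta kW/(2gd)$.

**Memory Usage.** All blocks under construction lie inside the current block of length $\ell$. That block meets at most $s+1$ groups, and each group contributes at most one item. The node stores these items, their levels, and the selected offset in the current group. This takes $O(s\Lambda)$ bits. Reports are produced one coordinate at a time.

**Privacy Guarantee.** The nodes are independent, so consider one node and two streams that differ only at step $t$. Fix a finite time horizon, and condition on the choices in all groups except the one containing $t$. Let $P$ and $P'$ be the laws of the transcript on the two streams. Let $Q$ be its law when that group's item is discarded, which is the same for both streams.

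Keeping an item adds 1 to at most one reported coordinate. By the form of the noise, the resulting law is at most $aQ$ pointwise. The mixtures $P$ and $P'$ differ only in the components where the item at step $t$ is kept, and these have total weight $1/(2g)$. Since $P'\ge Q/2$,
$$P\le P'+\frac a{2g}Q\le\Big(1+\frac ag\Big)P'=e^\epsilon P'.$$
Averaging over the other groups proves $\epsilon$-differential privacy.

**Utility.** The remaining tail estimates are in Appendix B.

### 4.2 Why the Restrictions on the Model Are Needed

**Large $\gamma$.** Forwarding each item with probability $\gamma$ is $(0,\gamma)$-differentially private and needs no memory. By Chernoff bounds, it yields a $(\theta,\delta)$-monitor once $\gamma\theta kW$ is a large constant times $\log(2n/\delta)$. For $\epsilon\le1$, the range of $\gamma$ in Theorem 2 is therefore optimal up to a logarithmic factor.

**Free Secret Randomness.** Suppose that a node can reread a secret random tape at no cost. It can then dispense with buffers, by applying the cancelling masks of secure aggregation [13] across time.

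For a block $(u,v]$, let $z_t\in\{0,1\}^{\mathcal U}$ indicate the item, if any, that would enter its buffer at step $t$. At that step, the node sends $z_t+y_t-y_{t-1}$ modulo a large integer. Here $y_u=0$, the vector $y_v$ is the noise, and the other $y_t$ are uniform vectors read from the tape.

These messages are uniform subject to their sum, which is the block's report reduced by the modulus. Thus the node keeps only $O(\Lambda)$ bits, whatever the value of $S^*$. A pseudorandom function can replace the tape when $n$ and the running time are polynomial in its key length. Theorem 2 is consequently a statement about statistical privacy, with stored coins counted as memory.

## 5 Conclusion

Under the assumptions of Theorems 2 and 3, the memory that a data source needs to report heavy hitters privately is $1+1/(\theta^2kW(e^\epsilon-1))$, up to polylogarithmic factors. Unlimited bandwidth, interaction and public storage do not reduce it further. We have not determined the logarithmic factors. In particular, we do not know whether the factor $\log^2(2N)$ in Theorem 1 can be removed, as it can when there is no transcript [3].

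## A Proof of Fact 2

The argument is Jayram's. Since $h^2(P,Q)=2-2\sum_y\sqrt{P(y)Q(y)}$, the hypothesis gives
$$h^2(P_A,P_B)=h^2(P_\emptyset,P_{A\cup B})$$
for disjoint $A,B$.

Let $A_1,\dots,A_m$ be disjoint sets, where $m\ge2$ is a power of two. Any vectors $v_0,\dots,v_m$ in a Hilbert space satisfy
$$\sum_{1\le i<j\le m}\|v_i-v_j\|^2\le m\sum_{i=1}^m\|v_i-v_0\|^2.$$
Apply this to $v_0=\sqrt{P_\emptyset}$ and $v_i=\sqrt{P_{A_i}}$. A uniformly random perfect matching of $[m]$ contains each pair with probability $1/(m-1)$. So some perfect matching $\mathcal M$ satisfies
$$\sum_{\{i,j\}\in\mathcal M}h^2(P_\emptyset,P_{A_i\cup A_j})\le\frac m{m-1}\sum_{i=1}^mh^2(P_\emptyset,P_{A_i}).$$
Start from the singletons of $J$, padded with empty sets, and merge matched pairs until one set remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

## B Proof of Utility for Theorem 3

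Fix a time $t\ge W$ and an item $x$ that occurs $f$ times in $\mathcal W_t$. The aggregator's total for $x$ is $F+E$, where $F$ counts buffered copies of $x$ and $E$ is the sum of the centered noises. Note that
$$\mu\ge\frac{\theta k\bar\epsilon W}{6\Lambda}\ge\frac{C\Lambda}6.$$

**Sampling Error.** An occurrence in the window is counted exactly when it is selected, kept, and assigned to the level of the partition block containing it. This has probability $1/(2gd)$. Each group of each node contributes at most 1, independently of the others. So $F$ is a sum of independent Bernoulli variables with total mean $f/(2gd)$. Chernoff bounds give the following.

- If $f\ge\theta kW$, then $\Pr[F\le7\mu/8]\le e^{-\mu/128}$.
- If $f<\theta kW/2$, then $\Pr[F\ge5\mu/8]\le e^{-\mu/96}$.

Outside these events, the aggregator treats $x$ correctly whenever $|E|<\mu/8$.

**Noise Error.** The partition has at most $W/\ell$ blocks of length $\ell$, and at most two of each shorter length. Hence $E$ has
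$$K\le k\Big(\frac{2W}{sg}+4d\Big)$$
independent terms. For $|\tau|\le1/4$ and $a\ge2$,
$$\ln\mathbb E\,e^{\tau(\eta-\mathbb E\eta)}=\sum_{j\ge1}\frac{e^{\tau j}-1-\tau j}{j\,a^j}\le\frac{\tau^2}2\sum_{j\ge1}j\Big(\frac{e^{1/4}}a\Big)^j\le\frac{6\tau^2}a.$$
Taking $|\tau|=\min\{ua/(12K),1/4\}$ in the exponential Markov inequality gives
$$\Pr[|E|\ge u]\le2\exp\Big(-\min\Big\{\frac{u^2a}{24K},\frac u8\Big\}\Big).$$

Since $\mu^2a=kW/(4gd^2S^*)$, the choice of $s$ and the hypothesis on $W$ give
$$\frac K{\mu^2a}\le\frac{8d^2S^*}s+\frac{16gd^3S^*}W\le\frac8{C\Lambda}+\frac{48}{C\Lambda}.$$
With $u=\mu/8$, the probability of treating $x$ incorrectly is therefore at most $3e^{-c_2C\Lambda}$, for an absolute constant $c_2>0$. For large enough $C$, this is at most $\delta/n$. A union bound over $\mathcal U$ completes the proof. □
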